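# Finding Classes in Unlabeled Domains: Independent Changes and the Beta Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

If the label $Y$ causes the features $X$, then $P_Y$ and $P_{X|Y}$ are expected to change independently across domains. We ask whether this independence reveals the classes when no domain is labeled. We assume that the class conditionals range over compact sets with linearly independent spans, that their joint support is a product, and that all conditionals and proportions do change. The spans may be infinite-dimensional, and neither anchor regions nor nearly pure domains are required.

We prove that any two such explanations of the same population of domains are nested, unless the class proportions have a *Beta split*, a particular kind of independent Beta-distributed ratio. Every law of proportions with a Beta split admits a counterexample. Outside this exception, classes that do not themselves divide into subclasses are identifiable up to their names, and so is the joint distribution on a target domain whose class conditionals lie in the same spans. If the spans are finite-dimensional and the classes also change independently of one another, a spectral method generically recovers a known number of classes at the parametric rate from three unlabeled points per domain. Two points are not enough.

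---

Domain adaptation (DA) aims to classify data from a target domain by using source domains with different distributions. Zhang, Gong, and Schölkopf (2015) organized this problem by causal structure. Their main case is $Y\to X$, where the class proportions and the mechanisms $P_{X|Y}$ change independently. They model each target class conditional as a linear mixture of the source conditionals of that class. If the spans of the different classes are linearly independent, the target feature distribution then determines the target joint distribution.

Their argument needs enough labeled domains to span the variation of every class. It also makes no use of the independence of the changes, which only motivates the model. Later identifiability results allow nonlinear mechanisms and latent representations, and they too start from labeled sources (Stojanov et al. 2019; Kong et al. 2022; Ng et al. 2025). This leaves open how much the causal postulate itself determines.

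Classes can be recovered from unlabeled domains in some settings where $P_{X|Y}$ is fixed. Roberts et al. (2022) assume that each class has an anchor region. Kanamori, Hirose, and Yamamoto (2026) assume that some pair of features is independent within each class. Blum and Haghtalab (2016) let the components of a topic model be random, but observe two views with the same mixing weights.

In this paper the changes of $P_{X|Y}$ are the source of identifiability. Our main result resembles the identifiability theorem of independent component analysis (Comon 1994) and its subspace version (Theis 2006), with the Beta law in the role of the Gaussian. For two classes, under the assumptions in the abstract, it says that the classes are identifiable for every law of the mechanisms if and only if the class proportion is not Beta distributed.

The proof first shows, by convex geometry, that two competing labelings must be the margins of one random contingency table. It then determines the law of those margins. This second part is related to characterizations of the Dirichlet law (Fabius 1973; Geiger and Heckerman 1997; Bobecka and Wesołowski 2007; Sakowicz and Wesołowski 2014), from which we borrow the method of moments. In that work the table or the partitions are given. Here they must be derived, and the table may have structural zeros, dependent rows and no density.

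As a second contribution, we give an estimator and a target risk bound for the finite-dimensional case with mutually independent classes.

## 1 Possible Situations and What Unlabeled Domains Reveal

We regard domains as random. A domain has class proportions $\pi=(\pi_1,\dots,\pi_C)$, almost surely positive, and class-conditional densities $Q=(Q_1,\dots,Q_C)$ with respect to a fixed measure. Its feature density is
$$P=\sum_{j=1}^C\pi_jQ_j .$$
Unlabeled domains reveal at most the law $\mu$ of $P$. Throughout, the law of each $Q_j$ has compact support in $L^1$. This is automatic for mixtures of finitely many sub-mechanisms.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $T_j$, $U_j$ | closed convex hull of the support of the law of $Q_j$, and its linear span |
| $K$, $V$ | closed convex hull of the support of $\mu$, and its linear span |
| $\Pi_j$ | projection of $V=\bigoplus_i U_i$ onto $U_j$ |
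| $\pi_G$ | $\sum_{j\in G}\pi_j$, for a set $G$ of classes |
| $\zeta_G$ | $(\pi_j/\pi_G)_{j\in G}$, the proportions within $G$ |

In each situation below, $\pi$ is independent of $Q$ and the spaces $U_j$ are linearly independent.

**Situation 1: some class does not change.** Suppose that $Q_2=q$ is constant and $\pi_2$ is bounded below. For small $\delta>0$, replace $Q_1$ by $(1-\delta)Q_1+\delta q$ and $\pi_1$ by $\pi_1/(1-\delta)$, and reduce $\pi_2$ accordingly. This preserves $P$ and the independence, so the classes are not identifiable.

**Situation 2: the classes change in lockstep.** Suppose that $Q_j=\sum_l\alpha_l\tilde P_{jl}$, with linearly independent $\tilde P_{jl}$ and the same random weights $\alpha$ for all classes. Then $P=\sum_{j,l}\pi_j\alpha_l\tilde P_{jl}$, and the index $l$ is as good a label as $j$.

**Situation 3: the classes change freely, with Dirichlet weights.** Mix four linearly independent densities with Dirichlet weights. Each of the three ways of pairing them gives two classes whose mechanisms are independent of their proportions.

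**Situation 4: the classes change freely, with other proportions.** This is the subject of the next section.

## 2 Recovering Classes from Independently Changing $P_Y$ and $P_{X|Y}$

### 2.1 Model and Identifiability

**Formulation.** Random elements are *variation independent* if their joint support is the product of their supports. A *class model* for $\mu$ is a pair $(\pi,Q)$ as above such that $\sum_j\pi_jQ_j$ has law $\mu$ and the following hold.

**A1.** $\pi$ is independent of $Q$.

**A2.** The spaces $U_1,\dots,U_C$ are linearly independent.

**A3.** The support of $\pi$ spans $\mathbb R^C$, no $Q_j$ is constant, and $Q_1,\dots,Q_C$ are variation independent.

A2 is the condition of Zhang, Gong, and Schölkopf (2015), without a bound on the dimensions. A3 excludes Situations 1 and 2. It permits statistical dependence between the $Q_j$, for instance through a shared domain variable, provided that no combination of their values is ruled out. Support conditions of this kind have been used in representation learning (Wang and Jordan 2021).

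Lemma 1 in the Supplementary Material shows that $V=\bigoplus_jU_j$. Hence $\pi_jQ_j=\Pi_jP$, and a class model is determined by its subspaces.

Two class models are *nested* if $V=\bigoplus_{j,k}(U_j\cap U'_k)$ and, whenever $U_j\cap U_k'\ne0$, one of these two spaces contains the other. Nested models differ only by merging some classes and subdividing others.

**Definition.** The law of $\pi$ has a *Beta split* if the classes can be partitioned into groups $G_1,\dots,G_p$, with $p\ge2$ and $|G_1|=1$, such that:

1. $B=\pi_{G_1}/(\pi_{G_1}+\pi_{G_2})$ has a Beta distribution;
2. $B$, $(\pi_{G_3},\dots,\pi_{G_p})$ and $(\zeta_{G_1},\dots,\zeta_{G_p})$ are mutually independent;
3. $\zeta_{G_1},\dots,\zeta_{G_p}$ are variation independent.

**Theorem 1.** *Let $(\pi,Q)$ be a class model for $\mu$. If the law of $\pi$ has no Beta split, then every class model for $\mu$ is nested with $(\pi,Q)$.*

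Dirichlet laws have Beta splits. There is none if all proportions are bounded away from zero, or if the law of $\pi$ has an atom. In particular, the proportions may stay arbitrarily close to uniform. The exception cannot be made smaller.

**Theorem 2.** *Suppose that the law of $\pi$ has a Beta split and its support spans $\mathbb R^C$. Then there is a class model with these proportions and all $\dim U_j\le3$ that is not nested with some other class model for the same $\mu$.*

Call class $j$ *indivisible* if the law of $Q_j$ has no class model with two or more classes. Every class needs two dimensions, so this is automatic when $\dim U_j\le3$. If $T_j$ is a simplex of sub-mechanisms, divisibility requires a partition of them into at least two blocks, each of size at least two, whose total weights are independent of the weights within the blocks.

**Corollary 1.** *Suppose that a class model has indivisible classes and no Beta split. Then every class model for $\mu$ is obtained from it by merging classes. Hence $\mu$ determines $C$, as the largest possible number of classes, and determines $\Pi_1,\dots,\Pi_C$ up to order. For any target domain with $P^t_{X|Y=j}\in U_j$ for all $j$,*
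$$P^t_{X,Y=j}=\Pi_jP^t_X .$$

The target need not be drawn from $\mu$. The class conditionals of one labeled source domain suffice to name the subspaces, even if these are infinite-dimensional.

### 2.2 Estimation from Three Points per Domain

In this subsection and the next we consider a class model in which $\pi,Q_1,\dots,Q_C$ are mutually independent, $C\ge2$ is known and $d=\dim V$ is finite. We are given a bounded feature map $\psi$ with values in $\mathbb R^{d-1}$. With $\varphi=(1,\psi)$, we assume that the mean embedding $\Phi(q)=\int\varphi\,q$ is injective on $V$. It lets us regard $\Pi_j$ as a $d\times d$ matrix.

Let $z$ be the vector $\int\psi\,P$, centered and whitened across domains, and let $\kappa=\mathbb E\,z^{\otimes3}$. As in spectral methods for topic models (Anandkumar et al. 2012), the required moments are cross moments of three points from one domain.

Identify $f\in\mathbb R^{d-1}$ with the random variable $\langle f,z\rangle$, and put $\kappa_f=\mathbb E[f\,zz^{\top}]$. There is an orthogonal decomposition $\mathbb R^{d-1}=L\oplus N_1\oplus\dots\oplus N_C$, where
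$$L=\operatorname{span}\{\pi_j-\mathbb E\pi_j\},\qquad N_j=\{\pi_jh(Q_j): h\text{ linear},\ \mathbb Eh(Q_j)=0\}.$$
Define $\gamma_j\in L$ by $\langle\gamma_j,g\rangle=\mathbb E[\pi_j^2g]/\mathbb E\pi_j^2$ for $g\in L$.

The method rests on the observable symmetric matrix
$$R(f,g)=\operatorname{tr}(\kappa_f\kappa_g)-\operatorname{tr}\kappa_{\kappa_fg}.\tag{1}$$
We show that $R$ is block diagonal for this unknown decomposition. Its form is modeled on the Ricci tensor of a warped product (O'Neill 1983). As in the method of Cardoso (1989), we need a condition on eigenvalues.

**A4.** No two of the $C+1$ blocks of $R$ share an eigenvalue, and each $\gamma_j$ has a nonzero component in every eigenspace of $R|_L$.

The procedure has four steps.

1. Compute the eigenspaces of $R$. Say that an eigenspace $E'$ *points to* $E$ if $\kappa(E',E',E)\ne0$. Take $L$ to be the sum of those $E$ to which eigenspaces of total dimension at least $d-C$ point.
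2. For each remaining $E$, find $\gamma\in L$ with $\langle\gamma,g\rangle=\operatorname{tr}(\kappa_g|_E)/\dim E$ for all $g\in L$. Add together the eigenspaces with equal $\gamma$. This gives the pairs $(N_j,\gamma_j)$.
3. Minimize $\frac13\mathbb Ea^3-\mathbb E[(1+\gamma_j)a]$ over those $a\in L\oplus\mathbb R1$ for which $b\mapsto\mathbb E[ab^2]$ is positive definite on $L\oplus\mathbb R1$. This is a convex problem. Rescale the $C$ minimizers so that they sum to the constant $1$. This gives the $\pi_j$ as affine functions of $z$.
4. Recover the projections from $N_j\oplus\mathbb R\pi_j=\{h(\Pi_jP):h\text{ linear}\}$.

On data from $n$ domains, use symmetrized empirical moments and treat differences below $n^{-1/4}$ as zero.

**Theorem 3.** *In the setting of this subsection:*

1. *A4 holds unless the moments up to order three of $\pi,Q_1,\dots,Q_C$ lie in a proper algebraic subset.*
2. *Under A4, three unlabeled points from each of $n$ independent domains give $\hat\Pi_j-\Pi_j=O_p(n^{-1/2})$ for all $j$, after reordering.*
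3. *Two points per domain do not in general identify the $\Pi_j$, even under A4.*

### 2.3 Construction of Target Classifiers

The projections turn unlabeled source points into a weighted training set. Let $X_1,X_2$ be two points from one source domain, and define
$$\Sigma=\mathbb E[\varphi(X_1)\varphi(X_2)^{\top}],\qquad \beta_j=\Sigma^{-1}\Phi(\Pi_jP^t_X).$$
The target error of a classifier $h$ is then
$$\operatorname{err}_t(h)=\sum_j\beta_j^{\top}\,\mathbb E\big[\varphi(X_1)\,1\{h(X_2)\ne j\}\big].\tag{2}$$

**Corollary 2.** *Assume the conditions of Theorem 3(2) and that $P^t_{X|Y=j}\in U_j$ for all $j$. Let $\mathcal H$ be a class of classifiers whose decision regions have finite VC dimension. Given $m$ unlabeled target points, let $\hat h$ minimize the empirical version of (2) over $\mathcal H$. Once the class names are matched,*
$$\operatorname{err}_t(\hat h)-\inf_{h\in\mathcal H}\operatorname{err}_t(h)=O_p(n^{-1/2}+m^{-1/2}).$$

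### 2.4 Special Case: Two Classes

We return to the generality of Section 2.1. For binary labels, indivisibility is not needed.

**Corollary 3.** *Let $\nu$ be a nondegenerate law on $(0,1)$. The following are equivalent.*

1. *Every two-class model with $\pi_1\sim\nu$ is, up to order, the only two-class model for its $\mu$.*
2. *$\nu$ is not a Beta distribution.*

## 3 Conclusion and Discussions

Under A2 and A3, independent changes of $P_Y$ and $P_{X|Y}$ determine the classes up to merging and subdivision, except when the proportions have a Beta split. Outside this exception, labels are needed only to name indivisible classes.

Theorem 1 concerns the population of domains, and its proof uses supports. It gives no rate for infinite-dimensional spans or statistically dependent classes. The constants in Theorem 3 depend on the model, in particular on the gaps in A4. We have not evaluated the estimator empirically.

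## Supplementary Material

### S1 Two Class Models Form a Table

Let $S$ be the convex hull of the support of $\pi$, and let $K_\pm=\operatorname{conv}(K\cup-K)$. The sets $S$, $T_j$, $K$ and $K_\pm$ are compact.

**Lemma 1.** *We have $K=\{\sum_js_jq_j:s\in S,\ q_j\in T_j\}$ and $V=\bigoplus_jU_j$. Each $\Pi_j$ is continuous on $K_\pm$, and both $T_j$ and $\Pi_jK_\pm$ lie in a multiple of $K_\pm$.*

*Proof.* The set on the right is compact and convex, and it contains the support of $\mu$. Conversely, by A1 and A3, $K$ contains $\sum_js_jq_j$ whenever $s$ and the $q_j$ lie in their supports. This expression is continuous and affine in each argument, which gives the equality.

Since $S$ spans $\mathbb R^C$, each $q_j$ is a linear combination of $C$ points of $K$, with coefficients that do not depend on $q$. So $T_j$ lies in a multiple of $K_\pm$, and $V=\bigoplus_j U_j$. Finally, addition is a continuous injection on the compact set $\prod_j\operatorname{conv}(T_j\cup-T_j)$. Its image contains $K_\pm$, and its inverse is continuous. ∎

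Put $\ell_j(x)=\int\Pi_jx$, so that $\pi_j=\ell_j(P)$. Let $(\pi',Q')$ be a second class model for $\mu$, with $C'$ classes. Both models are functions of $P$, so we place them on one probability space. By Lemma 1, products of their projections are continuous on $K$ and on each $T_j$ and $T'_k$.

Form a bipartite graph with *rows* $j$, *columns* $k$, and an edge whenever $U_j\cap U'_k\ne0$. A *leaf* is a vertex of degree one.

**Lemma 2.** *(a) The projections $\Pi_j$ and $\Pi'_k$ commute.*

*(b) The functional $\ell_{jk}(x)=\int\Pi_j\Pi_k'x$ is nonnegative on $K$. It is nonzero exactly when $(j,k)$ is an edge.*

*(c) Let $J$ consist either of one non-leaf column adjacent to $j$, or of all leaf columns adjacent to $j$. If $J\neq\emptyset$, then $\max_{T_j}\sum_{k\in J}\ell_{jk}=1$.*

*Proof.* Let $\bar P=\mathbb EP$ and
$$V^\circ=\{x\in V:\ \bar P\pm\epsilon x\in\mathbb R_+K\text{ for some }\epsilon>0\}.$$
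In finite dimensions this subspace is $V$. Define $U_j^\circ$ in the same way from $\mathbb EQ_j$ and $T_j$. The point $\mathbb E\pi$ is interior to $\mathbb R_+S$, so Lemma 1 gives $V^\circ=\bigoplus_jU_j^\circ$.

The sets $K^\circ=K\cap V^\circ$ and $T_j^\circ=T_j\cap U_j^\circ$ span $V^\circ$ and $U_j^\circ$, and they satisfy the formula of Lemma 1. They contain the conditional means of $P$ and $Q_j$ given any event of positive probability. Hence they are dense in $K$ and $T_j$.

Let $\mathcal C$ be the cone of linear functionals on $V^\circ$ that are nonnegative on $K^\circ$. It depends only on $\mu$. Its members satisfy $|f(x)|\le f(\bar P)/\epsilon$, with $\epsilon$ as above. So its base $\{f(\bar P)=1\}$ is compact under pointwise convergence. Define the closed subcones
$$\mathcal C_0=\mathcal C\cap\operatorname{span}(\ell_1,\dots,\ell_C),\qquad\mathcal C_j=\{f\in\mathcal C:f=f\Pi_j\}\quad(j\ge1),$$
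and define $\mathcal C'_0,\dots,\mathcal C'_{C'}$ likewise.

*Step 1: $\mathcal C=\sum_{j\ge0}\mathcal C_j$.* For $f\in\mathcal C$ we have $\sum_js_jf(q_j)\ge0$ for all $s\in S$ and $q_j\in T_j^\circ$. Taking $s=\mathbb E\pi$ shows that $c_j=\inf_{T_j^\circ}f$ is finite. Taking infima then shows that $\sum_jc_j\ell_j\in\mathcal C_0$. The remaining terms $f\Pi_j-c_j\ell_j$ lie in $\mathcal C_j$.

*Step 2: for $j\ge1$, an extreme ray of $\mathcal C_j$ is extreme in $\mathcal C$.* Some functional is bounded and nonconstant on $T_j^\circ$, because $Q_j$ is not constant. So $\ell_j$ does not span an extreme ray of $\mathcal C_j$. If $f$ does span one, then $\inf_{T_j^\circ}f=0$, since otherwise $f$ would dominate a multiple of $\ell_j$ and be proportional to it.

Suppose that $0\le g\le f$ on $K^\circ$. Fix $q_i\in T_i^\circ$ for $i\ne j$, and let $q_j$ run through a sequence with $f(q_j)\to0$. Then $\sum_is_ig(q_i)\to0$ for every $s\in S$. As $S$ spans $\mathbb R^C$, we get $g(q_i)=0$ for $i\ne j$. Thus $g$ and $f-g$ lie in $\mathcal C_j$, and $g$ is proportional to $f$.

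*Step 3.* By Step 2, and Step 1 for the second model, every extreme ray of $\mathcal C_j$ lies in some $\mathcal C_k'$ with $k\geq0$. The convex hull of finitely many compact convex sets is compact. The Krein–Milman theorem therefore gives
$$\mathcal C_j=\sum_{k=0}^{C'}\mathcal C_j\cap\mathcal C'_k\qquad(j\ge1).\tag{3}$$

*Step 4.* Call a functional *bounded* if it is bounded on $K^\circ$. For $j,k\ge1$, let $W_{jk}$ be the span of the bounded members of $\mathcal C_j\cap\mathcal C'_k$.

A bounded $f$ is also bounded on each $T_j^\circ$, by the argument of Lemma 1. So $f\Pi_j+c\ell_j\in\mathcal C_j$ for large $c$. The summands in (3) of a bounded functional are bounded. Hence
$$f\in\operatorname{span}(\ell'_1,\dots,\ell'_{C'})+\sum_{j,k}W_{jk}\quad\text{for every bounded }f.\tag{4}$$
Compose (4) with $\Pi'_k$. Since $Q_k'$ is not constant, it follows that for every $k$ some $W_{jk}$ is nonzero.

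By (3), write $\ell_j=g_j+\sum_{k\ge1}w_{jk}$, with $g_j\in\mathcal C_0'$ and $w_{jk}\in\mathcal C_j\cap\mathcal C_k'$. We may arrange that $w_{jk}\ne0$ whenever $W_{jk}\ne0$. To do so, split off from $\ell_j$ small multiples of nonzero bounded members of these cones, and apply (3) to the rest.

Since $\sum_j\ell_j=\sum_k\ell'_k$, the sum of all $w_{jk}$ has the form $\sum_kc_k\ell'_k$. Composing with $\Pi'_k$ gives
$$\sum_jw_{jk}=c_k\ell_k',\qquad c_k>0 .$$
So the first term in (4) is redundant, and every bounded functional lies in $\sum_{j,k}W_{jk}$.

Each member of this sum annihilates the commutators $\Pi_j\Pi_k'-\Pi'_k\Pi_j$. Bounded functionals separate points, so the projections commute on $V^\circ$. By density and continuity they commute on $V$. Moreover $\ell_{jk}=w_{jk}/c_k$ on $V^\circ$, and $W_{jk}\neq0$ exactly when $\Pi_j\Pi'_k\ne0$. This proves (a) and (b).

*Step 5.* Let $g=\sum_{k\in J}\ell_{jk}$ and $c=\max_{T_j}g\le1$. Decompose $f=c\ell_j-g\in\mathcal C_j$ as $\sum_{k\ge0}f_k$ by (3). Since $f_0=f_0\Pi_j$, it is a combination of the $\ell'_k$ for leaf columns $k$ adjacent to $j$. Therefore $f\sum_{k\in J}\Pi_k'$ is a sum of some of the $f_k$, and so is nonnegative. It equals $(c-1)g$, which forces $c=1$. ∎

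Step 2 also justifies the remark on simplices in Section 2.1. If $K$ is a finite-dimensional simplex, each $\mathcal C_j$ is generated by barycentric coordinates, so each $U_j$ is spanned by vertices.

### S2 Proof of Theorem 1

Suppose that the two models are not nested. By Lemma 2(a), some edge $(j_0,k_0)$ joins two non-leaves. We construct a Beta split of $\pi$.

Consider the random table $x_{jk}=\ell_{jk}(P)$. For each row, add its leaf columns together into a single column. Both $j_0$ and $k_0$ remain non-leaves. We keep the notation $\pi'$ for the column sums, and put $\sigma_{jk}=x_{jk}/\pi_j$ and $\sigma'_{jk}=x_{jk}/\pi_k'$.

Row $j$ of $\sigma$ is a continuous function of $Q_j$. Column $k$ of $\sigma'$ is constant or a continuous function of $Q'_k$. The assumptions and Lemma 2(c) give the following.

- **(T1)** $\sigma$ is independent of $\pi$, and $\sigma'$ is independent of $\pi'$. Neither $\pi$ nor $\pi'$ lies almost surely in a proper linear subspace.
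- **(T2)** The rows of $\sigma$ are variation independent, and so are the columns of $\sigma'$.
- **(T3)** Let $\chi$ assign to each row an adjacent column. Then the 0–1 matrix $\sigma^\chi$ of this assignment lies in the support of $\sigma$.

*Step 1: an identity for reweighted tables.* Take nonnegative real exponents $\omega$ on the edges such that $\mathbb Ex^\omega>0$, where $0^0=1$. Let $r$ and $c$ be their row and column sums. Reweight the law of the table by
$$x^\omega=\pi^r\sigma^\omega=(\pi')^c(\sigma')^\omega,$$
and write $\mathbb E_\omega$ for the new expectation. Both independences in (T1) persist. The new law of $\pi$ depends only on $r$, and that of $\pi'$ only on $c$. Define
$$u_j(r)=\frac{\mathbb E[\pi^r\pi_j]}{\mathbb E\pi^r},\qquad A(r)_{ij}=u_j(r+e_i)=\frac{\mathbb E_\omega[\pi_i\pi_j]}{u_i(r)} .$$
The matrix $A(r)$ is self-adjoint and positive definite for the inner product with weights $u(r)$. Define $v(c)$ and $A'(c)$ from $\pi'$ in the same way.

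Let $\bar\sigma=\mathbb E_\omega\sigma$. Its adjoint for the weights $u$ and $v$ is $\bar\sigma^*_{kj}=u_j\bar\sigma_{jk}/v_k=\mathbb E_\omega\sigma'_{jk}$. Compute $\mathbb E_\omega[\pi_j\pi'_k]$ once from $\pi_k'=\sum_i\pi_i\sigma_{ik}$ and once from $\pi_j=\sum_l\pi'_l\sigma'_{jl}$. This gives
$$A(r)\,\bar\sigma=\bar\sigma\,A'(c),\qquad\text{and hence}\qquad\bar\sigma^*A(r)=A'(c)\,\bar\sigma^* .\tag{5}$$
In particular, $A(r)$ commutes with $M=\bar\sigma\bar\sigma^*$.

*Step 2: the form of $A(r)$.* Partition the rows into *groups*. The leaves attached to one column form a group, and each non-leaf row is a group by itself. With weights $u$, the space $\mathbb R^C$ is the orthogonal sum of:

- $F_0$, the vectors with mean zero on every group;
- $F_1$, the vectors that are constant on the rows of each connected component;
- for the row set $I$ of each component, the space $E_I$ of vectors that are supported on $I$, constant on groups and of mean zero.

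Call a self-adjoint operator *regular* if it preserves $F_0$ and $F_1$ and is scalar on each $E_I$. The regular operators form a space whose dimension does not depend on $u$. They commute with every $M$, because $M$ vanishes on $F_0$, is the identity on $F_1$ and preserves each $E_I$.

We claim that $A(r)$ is regular for all $r\ge0$.

For $r>0$ and an assignment $\chi$, put $\omega_{j\chi(j)}=r_j$ and set the other exponents to zero. This is allowed by (T3). The resulting matrix $M_\chi(r)$ is analytic in $r$.

Let $r=(t,\dots,t)$ with $t\to\infty$. Then $\bar\sigma\to\sigma^\chi$ by (T3). The law of $\pi$ concentrates near the maximizers of $\prod_j\pi_j$ on its support, so along a subsequence $u$ tends to a positive vector $u^\infty$. A column not used by $\chi$ contributes $O(v_k)\to0$ to $M_\chi$. Thus $M_\chi(r)$ tends to the $u^\infty$-orthogonal projection onto the space $Y_\chi$ of vectors that are constant on the fibers of $\chi$.

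Consider a $u^\infty$-self-adjoint operator that commutes with all these projections. It preserves every $Y_\chi$. The intersection of the $Y_\chi$ is $F_1$. Changing $\chi$ at a non-leaf row $j$ shows that their sum contains $e_j$, and it follows that their sum is $F_0^\perp$. So the operator preserves $F_0$ and $F_1$.

Call two groups $G,G'$ *linked* if they are adjacent to a common column $k$ whose group of leaves, if it has one, is $G$ or $G'$. Add up the $Y_\chi$ over those $\chi$ that send $G\cup G'$ to $k$. By the same reasoning, the sum consists of the vectors in $F_0^\perp$ that are constant on $G\cup G'$. Its orthogonal complement in $F_0^\perp$ is spanned by
$$\phi_{GG'}=\mathbf 1_G/u^\infty_G-\mathbf 1_{G'}/u^\infty_{G'},$$
which is therefore an eigenvector.

Two such vectors with a group in common are not orthogonal, so they have the same eigenvalue. Links connect all the groups of a component, so these vectors span $E_I$. The operator is thus regular.

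Now write self-adjoint operators as $H\operatorname{diag}(u)$ with $H$ symmetric. Commutation with all $M_\chi(r)$ is a linear system in $H$, with coefficients analytic in $r$. The regular operators always solve it, and in the limit nothing else does. By lower semicontinuity of rank, nothing else solves it for some $r>0$. By analyticity the same holds for a dense set of $r$. So $A(r)$ is regular on a dense set, and the claim follows by continuity.

*Step 3: the eigenvalue depends only on totals.* Let $I$ be the row set of the component of $j_0$. It contains at least two groups. Let $\rho(r)>0$ be the eigenvalue of $A(r)$ on $E_I$. We show that $\rho(r)$ depends only on the sums of $r$ over the components.

Let $\Omega$ be the event that $x_{jk}>0$ on all edges. By (T2) for columns, each row is positive on all of its edges with positive probability. By (T2) for rows, $\Omega$ then has positive probability. So every $\omega>0$ is allowed.

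Suppose that $\bar\sigma^*$ vanishes on $E_I$ for every $\omega>0$. Then the rows of $\bar\sigma$ in $I$ coincide, so
$$\mathbb E[\sigma^\omega(\sigma_{ik}-\sigma_{jk})]=0\qquad\text{for all }i,j\in I,\text{ all }k\text{ and all }\omega>0.$$
By polynomial approximation, these rows of $\sigma$ coincide almost surely on $\Omega$. By (T2), they equal one fixed vector there. The component has at least two columns, so two coordinates of $\pi'$ have a fixed ratio on $\Omega$. But $\Omega$ is determined by $\sigma'$ and is therefore independent of $\pi'$. This contradicts (T1).

By analyticity, $\bar\sigma^*E_I\ne0$ for a dense set of $\omega>0$. By (5) and continuity, $\rho(r)$ is an eigenvalue of $A'(c)$ for every $\omega>0$.

Moving weight in $\omega$ between two edges of one column leaves $c$ fixed. Along this motion $\rho$ is continuous and takes finitely many values, so it is constant. Every $r>0$ arises from some $\omega>0$. Hence the derivative of $\rho$ along $e_i-e_j$ vanishes whenever $i$ and $j$ share a column. This proves the assertion for $r>0$, and continuity extends it to $r\ge0$.

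*Step 4: independence.* Suppose that every $A(r)$ preserves the vectors that are constant on the blocks of some partition. We show that the block totals $\tilde\pi$ are independent of the within-block proportions $\zeta$.

For a block $G$, the number $(A(r)\mathbf 1_G)_i=u_G(r+e_i)$ is the same for all $i$ in any one block. So, for integer $r$, the value $u_G(r)$ depends only on the block sums $\tilde r$. Write $\mathbb E_r$ for expectation after reweighting by $\pi^r$. The identity
$$\mathbb E_r[\pi_Gh(\tilde\pi)]=\sum_{i\in G}u_i(r)\,\mathbb E_{r+e_i}h(\tilde\pi)$$
shows by induction that all moments of $\tilde\pi$ under $\mathbb E_r$ depend only on $\tilde r$.

Since $\pi^r=\tilde\pi^{\tilde r}\zeta^r$, the positive functions $\mathbb E[\zeta^r\mid\tilde\pi]$ with a given $\tilde r$ are proportional to one another. Their sum with multinomial coefficients is $1$, so each is constant. This gives the independence.

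Let $G_1=\{j_0\}$, let $G_2$ be another group in $I$, and let $G_3,\dots,G_p$ be the remaining groups. Put $D=G_1\cup G_2$. By regularity, the preceding argument applies both to the partition into groups and to the partition $D,G_3,\dots,G_p$. Together these give condition 2 of a Beta split.

Groups with several rows belong to distinct columns. For such a group, $\zeta_G$ is a function of its column of $\sigma'$, continuous on an open set of probability one. So (T2) gives condition 3.

*Step 5: the Beta law.* We finish with the urn argument behind Johnson's sufficientness postulate (Zabell 1982). Let $\theta(r)=u_{j_0}(r)/u_D(r)$. The vector $e_{j_0}-\theta(r)\mathbf 1_D$ lies in $E_I$. Its eigenvalue equation at a coordinate $i\in D$ reads
$$\theta(r+e_i)=(1-\eta)\,\theta(r)+\eta\,1\{i=j_0\},\qquad\eta=\frac{\rho(r)}{u_D(r+e_i)} .$$
For integer $r$ supported on $D$ with total $t$, Steps 3 and 4 show that $\eta=\eta_t$ depends only on $t$. Also $0<\eta_t<1$, because $\rho$ and $\theta$ are positive.

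Add $e_{j_0}$ and $e_i$, with $i\in G_2$, in both orders. Comparing the results gives $\eta_{t+1}=\eta_t(1-\eta_{t+1})$, that is, $1/\eta_{t+1}=1/\eta_t+1$. Define $a,b>0$ by $a+b=1/\eta_0-1$ and $a=(a+b)\theta(0)$. Since $B$ is independent of $\pi_D$, induction gives
$$\frac{\mathbb EB^{t+1}}{\mathbb EB^t}=\theta(te_{j_0})=\frac{a+t}{a+b+t}\qquad(t=0,1,\dots).$$
Thus $B\sim\operatorname{Beta}(a,b)$, and $\pi$ has a Beta split. ∎

### S3 Proofs of Theorem 2 and Corollaries 1 and 3

*Theorem 2.* Let $G_1=\{1\}$, $D=G_1\cup G_2$ and $B\sim\operatorname{Beta}(a,b)$. Take $2C+1$ linearly independent densities $q_0,q_1,\tilde q_1,\dots,q_C,\tilde q_C$. Let $\xi_1,\dots,\xi_C$ be uniform on $[0,1]$ and let $\tau\sim\operatorname{Beta}(a/2,a/2)$, all independent of one another and of $\pi$. Put
$$Z_j=\xi_jq_j+(1-\xi_j)\tilde q_j,\qquad Q_1=\tau q_0+(1-\tau)Z_1,\qquad Q_j=Z_j\quad(j\ge2).$$
This is a class model with $\dim U_j\le3$.

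The vector $(B(1-\tau),B\tau,1-B)$ is $\operatorname{Dirichlet}(a/2,a/2,b)$. So $B'=B(1-\tau)$ and $\tau'=B\tau/(1-B')$ are independent. Write $Z_G=\sum_{j\in G}(\pi_j/\pi_G)Z_j$. The same $P$ is produced by
$$\pi'=\big(\pi_DB',\ \pi_D(1-B'),\ \pi_{G_3},\dots,\pi_{G_p}\big),\qquad Q'=\big(Z_1,\ \tau'q_0+(1-\tau')Z_{G_2},\ Z_{G_3},\dots,Z_{G_p}\big).$$
Condition 2 of the split gives A1 for this pair, and A2 is clear. The support of $\pi'$ spans $\mathbb R^p$, because $B'$ is nonconstant and independent of $(\pi_D,\pi_{G_3},\dots,\pi_{G_p})$. No $Q'_k$ is constant, and condition 3 gives variation independence. Finally, $U_1$ and $U_2'$ both contain $q_0$, and neither contains the other. ∎

*Corollary 1.* By Theorem 1, any other model is nested with the given one. Suppose that $U_j=\bigoplus_{k\in J}U_k'$ with $|J|\ge2$. Then $Q_j=\sum_{k\in J}(\pi_k'/\pi'_J)Q_k'$ is a class model for the law of $Q_j$, contrary to indivisibility. So every $U'_k$ is a sum of spaces $U_j$. The formula for the target follows from A2. ∎

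*Corollary 3.* For $C=2$, a Beta split means exactly that $\pi_1$ is Beta distributed. The graph of two nested two-class models is a perfect matching, so Theorem 1 gives one implication. For $C=2$, the construction for Theorem 2 has $p=2$ classes, which gives the other. ∎

### S4 Proofs of Theorem 3 and Corollary 2

Put $d_j=\dim N_j\ge1$, so that $\sum_jd_j=d-C$. Mutual independence gives, for $g\in L$ and $f\in N_j$,
$$\kappa_gL\subseteq L,\qquad\kappa_fg=\kappa_gf=\langle\gamma_j,g\rangle f,\qquad\kappa_fN_i=0\quad(i\ne j).\tag{6}$$

*Block structure.* For such $f$ and $g$, the matrix $\kappa_g$ is block diagonal. The only diagonal block of $\kappa_f$ that can be nonzero is the one on $N_j$. So both terms of (1) equal $\langle\gamma_j,g\rangle\operatorname{tr}\kappa_f$, and $R(f,g)=0$.

For $f'\in N_i$ with $i\ne j$, the matrices $\kappa_f$ and $\kappa_{f'}$ have no nonzero block in common, and $\kappa_ff'=0$. So $R(f,f')=0$.

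*Part 2.* By A4, each eigenspace $E$ of $R$ lies in a single block. If $E\subseteq L$, then by (6) and A4 every eigenspace in $\bigoplus_jN_j$ points to $E$. If $E\subseteq N_j$, only eigenspaces inside $N_j$ can do so, and $d_j<d-C$. Thus step 1 finds $L$. By (6), step 2 returns $\gamma_j$ for each $E\subseteq N_j$.

The objective in step 3 has Hessian $b\mapsto2\mathbb E[ab^2]$, so it is strictly convex on its open convex domain. The point $\pi_j/(\mathbb E\pi_j^2)^{1/2}$ lies in that domain and is stationary by the definition of $\gamma_j$. It is therefore the unique minimizer. These $C$ points are linearly independent. Hence the $\gamma_j$ are distinct, as step 2 requires, and the rescaling is unique. So the procedure is exact for population moments.

The empirical moments have error $O_p(n^{-1/2})$. With probability tending to one, the threshold $n^{-1/4}$ therefore makes all discrete decisions correctly. Given these decisions, the output is a smooth function of the moments near their true values. Indeed, spectral projections of separated eigenvalue clusters are smooth, and the implicit function theorem applies to step 3. The rate follows.

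*Part 1.* It suffices that the following quantities are nonzero:

- the resultant of the characteristic polynomials of each pair of blocks;
- the Gram determinant of $\gamma_j,R\gamma_j,\dots,R^{C-2}\gamma_j$, for each $j$.

These are rational functions of the moments. We show that none vanishes identically.

Take $\pi_j=\bar\pi_j(1+\langle y_j,\varepsilon\rangle)$, where $\varepsilon$ is uniform on $\{\pm1\}^{C-1}$. Here the $y_j$ are the vertices of a small simplex in which the origin has positive barycentric coordinates $\bar\pi$. Then $\kappa$ vanishes on $L^3$ and $\gamma_j=2y_j/(1+|y_j|^2)$. By (6),
$$R|_L=\sum_id_i\gamma_i\gamma_i^{\top},\qquad R|_{N_j}=R_j+\Big(2|\gamma_j|^2-\sum_id_i\langle\gamma_i,\gamma_j\rangle\Big)\mathrm{Id},$$
where $R_j$ is the expression (1) for the restriction of $\kappa$ to $N_j$.

In this family the $\gamma_j$ fill an open set. The restrictions of $\kappa$ to the $N_j$ can be arbitrary small symmetric tensors. Our quantities are polynomials in these data, so we may test them at any values. In each test, data not mentioned are zero.

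- *$L$ against $N_j$.* Let the $\gamma_i$ with $i\ne j$ be a basis. Then $R|_L$ is positive definite and $R|_{N_j}=0$.
- *$N_i$ against $N_j$, with $d_i\ne2$.* Take $\gamma_i\ne0$. The two blocks are $(2-d_i)|\gamma_i|^2\mathrm{Id}$ and $0$.
- *$N_i$ against $N_j$, with $d_i=2$.* Take $\kappa_{112}=\kappa_{121}=\kappa_{211}=1$ on $N_i$. The two blocks are $\mathrm{Id}$ and $0$.
- *The Gram determinant.* Make $\sum_{i\ne j}d_i\gamma_i\gamma_i^{\top}$ diagonal with distinct entries, and take $\gamma_j=(1,\dots,1)$. This vector is cyclic for the diagonal matrix, and it remains cyclic after $d_j\gamma_j\gamma_j^{\top}$ is added.

*Part 3.* Take a model satisfying A4 on a finite feature space, with all probabilities bounded below. Any model satisfying A4 can be brought to this form by an injective linear map that preserves total mass.

Apply to $V$ the linear map that preserves total mass, fixes $\mathbb EP$ and acts on $z$ as a small rotation that does not preserve $N_1$. The image is a class model satisfying the same assumptions, with different subspaces. It has the same $\mathbb E[P\otimes P]$, which is the law of two points from one domain. ∎

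*Corollary 2.* For $q\in V$ we have
$$q=\mathbb E\big[\Phi(q)^{\top}\Sigma^{-1}\Phi(P)\,P\big],$$
since both sides lie in $V$ and have the same embedding. Taking $q=\Pi_jP_X^t$ gives (2).

By Theorem 3, the plug-in estimate of $\beta_j$ has error $O_p(n^{-1/2}+m^{-1/2})$. Since $\varphi$ is bounded and the decision regions have finite VC dimension, the empirical expectations in (2) have error $O_p(n^{-1/2})$ uniformly over $\mathcal H$. The excess error of the empirical minimizer is at most twice the uniform error in (2). ∎
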